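\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Uniqueness in Semimartingale Optimal Transport]{Semimartingale Optimal Transport with Controlled Volatility and Jumps: Uniqueness and the Strong Markov Property}
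\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Markovian projection; martingale optimal transport; pathwise uniqueness; semimartingale optimal transport; strong Markov property.}
\subjclass[2020]{49Q22, 60H10, 60J76, 60J25, 93E20.}

\begin{abstract}
We prove uniqueness theorems for semimartingale optimal transport in which the drift, the diffusion matrix and the jump measure are all controlled. The cost is uniformly convex in the characteristics, semiconcave, and merely measurable in time. If the drift is unconstrained and the diffusion matrices are uniformly elliptic, then for all marginals with finite transport cost the optimal law is unique and strong Markov. For an absolutely continuous initial law, ellipticity can be replaced by constant rank, and the optimiser is then a strong solution of its feedback equation. A counterexample shows that the rank condition cannot be dropped. Under arbitrary convex constraints on the drift, including the martingale constraint, we obtain uniqueness for the dual control problem, for generic terminal laws, and for calibration to finitely many prices. The proofs use no regularity theory for the Hamilton--Jacobi--Bellman equation.
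\end{abstract}

\maketitle

\section{Introduction}
The classical theory of optimal transport has two layers. The first consists of the existence of an optimal plan and Kantorovich duality. The second describes the plan: by Brenier's theorem~\cite{Br91}, for the quadratic cost and an absolutely continuous initial law, it is unique and involves no randomisation.

In semimartingale optimal transport, couplings are replaced by processes and one considers
\[
V(\mu_0,\mu_1)=\inf\Bigl\{\E\int_0^1\ell(t,X_t,b_t,c_t,F_t)\dd t\Bigm| X_0\sim\mu_0,\ X_1\sim\mu_1\Bigr\},
\]
where the differential characteristics $(b,c,F)$ of $X$ lie in a closed convex set $\Theta$. Mikami and Thieullen~\cite{MT} controlled the drift $b$, Tan and Touzi~\cite{TT} added the diffusion matrix $c$, and Liu and Neufeld~\cite{LN} added the jump measure $F$. Hou and Liu~\cite{HL} recently developed the first layer of the theory for costs without time regularity. They also showed that an optimiser can be chosen with characteristics depending only on $(t,X_t)$, and they point out that such a process need not be Markov.

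This paper concerns the second layer. Is the optimal law unique? Is it a Markov process? Is it a function of its initial position and the driving noise? These questions matter in model calibration~\cite{GLW}, where the computed object is the feedback $(t,x)\mapsto(b,c,F)$. Strict convexity of $\ell$ determines this feedback. But the feedback is a priori only measurable, and a martingale problem with measurable coefficients can have several solutions, even under uniform ellipticity~\cite{Na}.

Answers are known in three situations. If only the drift of a Brownian motion is controlled, Girsanov's theorem identifies the law; see~\cite{MT,Le}. For special costs the optimiser has an explicit structure, as for stretched Brownian motion~\cite{BBHK} and the Schr\"odinger--Bass bridge~\cite{HLMPT}. Finally, one can use a regular solution of the Hamilton--Jacobi--Bellman (HJB) equation. The closest result of this kind is due to Chassagneux, Cr\'epey, Loeper and Ruelland~\cite{CCLR}. They prove uniqueness for continuous semimartingales under finitely many price constraints, assuming uniform ellipticity and regularity of the Hamiltonian. For a given Fokker--Planck equation, strong Markov representations are constructed in~\cite{BCR}, with a uniqueness property as a hypothesis.

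Our first main result, Theorem~\ref{elliptic}, covers uniformly elliptic $\Theta$ with unconstrained drift. For \emph{every} pair of marginals with finite cost, the optimal law is unique and strong Markov. All three characteristics are controlled. The cost is only measurable in time and need not be differentiable in $(c,F)$. The jump measures may be singular and of infinite variation, and no dual optimiser is assumed to exist.

Our second main result, Theorem~\ref{degenerate}, removes ellipticity when $\mu_0$ is absolutely continuous. It suffices that the diffusion matrices have constant rank, which may be zero. The optimiser is then also a strong solution of its feedback equation. Controlling the volatility creates a real obstruction here: when the rank varies, uniqueness can fail and optimisers can be non-Markov, even for a Gaussian initial law (Proposition~\ref{counter}).

The proof has three steps.
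\begin{itemize}
\item \textbf{Markovian projection as an estimate.} A random translation of size $\eps$ raises the cost of an optimiser by $O(\eps^2)$. Projecting the translated process lowers the cost by a Jensen gap, so this gap is $O(\eps^2)$. This is a Sobolev bound for the whole triplet, weighted by the optimal marginals. Translations were used to obtain regularity in convex variational problems by Brenier~\cite{Br99}, and in mean field planning in~\cite{GMST}.
\item \textbf{Pathwise uniqueness.} We compare two optimisers in the spirit of Crippa and De~Lellis~\cite{CDL} and Champagnat and Jabin~\cite{CJ}. Here the weight has no pointwise bounds, and the estimate is exactly critical for the volatility. We overcome this with a Fisher information bound in the elliptic directions, obtained by an entropy computation of the type in~\cite{BRS}.
\item \textbf{The initial time.} In the elliptic case, the first two steps exclude branching at positive times. The Krylov--Safonov estimate excludes branching at time zero, much as it removes isolated discontinuities of coefficients in~\cite{CEF}.
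\end{itemize}

Both theorems also hold for the control problem appearing in the Kantorovich dual, and there the drift may be constrained arbitrarily. For martingale transport with jumps, this gives uniqueness under dual attainment, for generic terminal laws, and for calibration to finitely many prices. Two questions remain open. With a constrained drift, we do not prove uniqueness for every feasible terminal law. For a singular initial law, we do not prove that the optimiser is a strong solution.

The paper is organised as follows. Section~\ref{s2} states the main results. Section~\ref{s3} treats Markovian projection and existence, and Section~\ref{s4} proves the Sobolev bound. Sections~\ref{s5} and~\ref{s6} prove Theorems~\ref{degenerate} and~\ref{elliptic}, respectively. Section~\ref{s7} contains the applications and the counterexample.

\section{The semimartingale transport problem}\label{s2}
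As in~\cite{HL}, we fix a bounded continuous truncation function $h$ and write $\mathbb S^d_+$ for the nonnegative definite matrices. The set $\mathcal L$ of L\'evy measures carries the topology induced by bounded continuous functions vanishing near the origin. Let $\Theta\subseteq\R^d\times\mathbb S_+^d\times\mathcal L$ be closed and convex.

A process $X=(X_t)_{0\le t\le1}$ is \emph{admissible} if it is a c\`adl\`ag semimartingale, on some filtered probability space satisfying the usual conditions, with differential characteristics $\theta_t=(b_t,c_t,F_t)\in\Theta$. Its cost is $J(X):=\E\int_0^1\ell(t,X_t,\theta_t)\dd t$. We consider the transport problem and the control problem
\begin{align}
V(\mu_0,\mu_1)&:=\inf\{J(X)\mid X\text{ admissible},\ X_0\sim\mu_0,\ X_1\sim\mu_1\},\label{SOT}\\
V^g(\mu_0)&:=\inf\{J(X)+\E[g(X_1)]\mid X\text{ admissible},\ X_0\sim\mu_0\}.\label{CP}
\end{align}
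An \emph{optimiser} is a process attaining a finite infimum. By Lemma~\ref{proj} below, the values do not change if only canonical filtrations are allowed, as in~\cite{HL}.

\begin{ass}\label{rank}
There are $\lambda\in(0,1]$ and a subspace $E\subseteq\R^d$, with orthogonal projection $\Pi$, such that $\lambda\Pi\le c\le\lambda^{-1}\Pi$ for all $(b,c,F)\in\Theta$.
\end{ass}
For a compact convex set of diffusion matrices, this says exactly that their rank is constant. The case $E=\{0\}$ is allowed.

To measure convexity in the jump variable, fix $\nu\in\mathcal L$, possibly zero, with $\int_{|z|>1}|z|^\alpha\,\nu(\mathrm dz)<\infty$ for some $\alpha>0$. Let $\eta(s):=s\log s-s+1$. Put $\Ent(F):=\int\eta(f)\dd\nu$ if $F=f\nu$, and $\Ent(F):=+\infty$ otherwise. For $\theta=(b,c,f\nu)$ with finite entropy, set
\[
\beta:=b-\int h\,(f-1)\dd\nu,\qquad \cH(\theta):=|\beta|^2+|c|^2+\Ent(F).
\]
The integral converges by \eqref{CS} below. Let $\cH:=+\infty$ for all other $\theta$, and suppose that $\Theta_0:=\Theta\cap\{\cH<\infty\}$ is non-empty.

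\begin{ass}\label{cost}
There are $\kappa,\Lambda>0$ such that $\ell=\kappa\cH+\ell_0$ for $\theta\in\Theta_0$ and $\ell=+\infty$ otherwise. The function $\ell_0:[0,1]\times\R^d\times\Theta_0\to\R$ is Borel, bounded below, lower semicontinuous in $(x,\theta)$ and convex in $\theta$. For all $t$ and $\theta\in\Theta_0$, the map $x\mapsto\ell(t,x,\theta)-\Lambda|x|^2$ is concave.
\end{ass}

\begin{rem}\label{bbeta}
The vector $\beta$ is the drift obtained when the jumps are compensated by $\nu$. If $\int(1\wedge|z|^2)\dd F$ is bounded on $\Theta$, as in~\cite{HL}, then using $b$ in place of $\beta$ only changes $\kappa$. Indeed, for a variation $\dot f$ we have $|\int h\dot f\dd\nu|^2\le\int|h|^2f\dd\nu\int\dot f^2/f\dd\nu$, and the last factor is the second variation of the entropy.
\end{rem}

We distinguish three cases.
\begin{itemize}
\item[(T)] Problem \eqref{SOT}, where $\Theta$ is invariant under translations of $b$, and $(x,b)\mapsto\ell(t,x,b,c,F)-\Lambda(|x|^2+|b|^2)$ is concave whenever it is finite.
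\item[(C)] Problem \eqref{CP}, where $g:\R^d\to\R$ is bounded below and $g-\Lambda|\cdot|^2$ is concave.
\item[(B)] Problem \eqref{CP}, where $g\in C_b(\R^d)$ and $\ell$ is bounded on $[0,1]\times\R^d\times\Theta_0$.
\end{itemize}
Adding constants, we always assume that $\ell_0\ge0$ and $g\ge0$.

We call $X$ \emph{strong Markov} if, for every stopping time $\tau\le1$ of its right-continuous filtration, the conditional law of $(X_{(\tau+s)\wedge1})_{s\ge0}$ given $\cF_\tau$ is a function of $(\tau,X_\tau)$.

\begin{thm}\label{elliptic}
Let Assumptions~\ref{rank} and~\ref{cost} hold with $E=\R^d$, and let $\mu_0$ be any probability measure. In each of the cases {\rm(T)}, {\rm(C)} and {\rm(B)}, if the value is finite, then an optimiser exists, all optimisers have the same law, and every optimiser is strong Markov.
\end{thm}

For the second result, let $W$ be a $d$-dimensional Brownian motion. Let $N$ be a Poisson random measure in the same filtration, with intensity $\mathrm ds\,\nu(\mathrm dz)\,\mathrm da$ on $\R_+\times\R^d\times(0,\infty)$, and let $\widetilde N$ be the compensated measure. We call $(W,N)$ the \emph{noise}. To a Borel feedback $\theta(t,x)=(b,c,f\nu)(t,x)\in\Theta_0$ we associate the equation
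\begin{equation}\label{SDE}
\begin{aligned}
X_t=X_0&+\int_0^tb(s,X_s)\dd s+\int_0^t\sqrt{c(s,X_s)}\dd W_s\\
&+\int_0^t\!\!\int\mathbf 1_{\{a\le f(s,X_{s-},z)\}}\bigl[h(z)\,\widetilde N+(z-h(z))\,N\bigr](\mathrm ds,\mathrm dz,\mathrm da).
\end{aligned}
\end{equation}
Every admissible process of finite cost has such a representation on an extension of its space, with its own predictable coefficients $(b_s,c_s,f_s)$; see~\cite[Chapter~XIV]{Ja}. To obtain $N$, mark each jump $z$ uniformly in $(0,f_s(z)]$ and add independent Poisson points above the graph of $f_s$.

\begin{thm}\label{degenerate}
Let Assumptions~\ref{rank} and~\ref{cost} hold, and let $\mu_0$ be absolutely continuous. In each of the cases {\rm(T)} and {\rm(C)}, if the value is finite, then the following hold.
\begin{itemize}
\item[(1)] An optimiser exists, all optimisers have the same law, and every optimiser is strong Markov.
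\item[(2)] There is a Borel feedback such that every optimiser $X$ solves \eqref{SDE} and is adapted to the augmented filtration of $(X_0,W,N)$. Any solution with the same initial value, the same noise and the same one-dimensional marginals is indistinguishable from $X$.
\item[(3)] The law of $X_t$ is absolutely continuous for every $t<1$.
\end{itemize}
\end{thm}

\begin{rem}
Case (T) contains quadratic optimal transport, with $\Theta=\R^d\times\{0\}\times\{0\}$. It also contains the Schr\"odinger problem for the L\'evy process with triplet $(0,I,\nu)$, with $\Theta=\R^d\times\{I\}\times\mathcal L$ and $\ell=\frac12|\beta|^2+\Ent(F)$. Our proof uses Brenier's theorem, so it does not reprove it.
\end{rem}

\section{Markovian projection and existence}\label{s3}
In this section we quantify the gain from Markovian projection and prove existence. Assumption~\ref{cost} is in force throughout. For $\theta,\theta'\in\Theta_0$ put
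\begin{align*}
\sn(\theta)&:=1+|b|+|c|+\int(1\wedge|z|^2)\dd F,\\
\sd(\theta,\theta')^2&:=|\beta-\beta'|^2+|c-c'|^2+\int(\sqrt f-\sqrt{f'})^2\dd\nu.
\end{align*}
We shall use the elementary inequalities
\begin{equation}\label{young}
fs\le\eta(f)+e^s-1,\qquad f\log(f/f')-f+f'\ge(\sqrt f-\sqrt{f'})^2,
\end{equation}
and the Cauchy--Schwarz bound
\begin{equation}\label{CS}
\int(1\wedge|z|)\,|f-f'|\dd\nu\le\|\sqrt f-\sqrt{f'}\|_{L^2(\nu)}\Bigl(2\int(1\wedge|z|^2)(f+f')\dd\nu\Bigr)^{1/2}.
\end{equation}
Take $s=k(1\wedge|z|^2)$ with $k$ large in \eqref{young}, and $f'=1$ in \eqref{CS}. This gives
\begin{equation}\label{superlinear}
\sn(\theta)\le\delta\,\cH(\theta)+C_\delta\qquad\text{for every }\delta>0.
\end{equation}

We regard $f$ as an element of $L^1((1\wedge|z|^2)\nu)$. By the Dunford--Pettis theorem, the sets $\{\Ent\le k\}$ are weakly compact in this space. Hence the weak topology agrees on them with that of $\mathcal L$. On these sets $\beta$ is continuous, because \eqref{CS} controls the small jumps uniformly. Thus $\cH$ has compact sublevel sets. Consequently $\ell$ and $\ell_0+\frac\kappa2\cH$, extended by $+\infty$ outside $\Theta_0$, are lower semicontinuous in $(x,\theta)$ and convex in $\theta$, and Jensen's inequality applies to them.

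The generator associated with $\theta\in\Theta_0$ is affine in $\theta$ and can be written as
\begin{equation}\label{gen}
\mathscr L^\theta\phi=\beta\cdot D\phi+\tfrac12c:D^2\phi+\int\bigl[f(z)(\phi(\cdot+z)-\phi)-h(z)\cdot D\phi\bigr]\,\nu(\mathrm dz).
\end{equation}

\begin{lem}\label{proj}
Let $X$ be admissible with $J(X)<\infty$. There are a Borel function $\hat\theta:[0,1]\times\R^d\to\Theta_0$, with $\hat\theta(t,X_t)=\E[\theta_t\mid X_t]$ for a.e.\ $t$, and an admissible process $\widehat X$ with characteristics $\hat\theta(t,\widehat X_t)$ and the same one-dimensional marginals as $X$. Moreover,
\begin{equation}\label{gap}
J(\widehat X)\le J(X)-\frac\kappa2\,\E\int_0^1\sd\bigl(\theta_t,\hat\theta(t,X_t)\bigr)^2\dd t.
\end{equation}
\end{lem}
\begin{proof}
Larsson and Long~\cite[Theorem~2.12]{LL} construct $\hat\theta$ and $\widehat X$ under the sole condition $\E\int_0^1\sn(\theta_t)\dd t<\infty$, which holds by \eqref{superlinear}. By Jensen's inequality, $\hat\theta$ takes values in $\Theta_0$ after modification on a null set, and the expectation of $\ell_0+\frac\kappa2\cH$ does not increase. For the remaining term $\frac\kappa2\cH$, use the variance decomposition for $\beta$ and $c$. For the entropy, use
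\[
\E[\eta(f)]-\E[\eta(\hat f)]=\E\bigl[f\log(f/\hat f)-f+\hat f\bigr]
\]
for a.e.\ $(t,z)$, together with \eqref{young}.
\end{proof}

The next lemma is the usual compactification by relaxed controls. We include it because $\Theta$ may be unbounded.

\begin{lem}\label{compact}
Let $X^n$ be admissible, with $X^n_0\sim\mu_0$ and $\sup_nJ(X^n)<\infty$. Along a subsequence, $(X^n,X^n_1)$ converges in law to $(X,X_1)$, where $X$ is admissible and $J(X)\le\liminf_nJ(X^n)$.
\end{lem}
\begin{proof}
Keep the processes constant after time $1$. By \eqref{superlinear}, the functions $\sn(\theta^n)$ are uniformly integrable with respect to $\mathrm dt\otimes\PP$. By \eqref{young} with $s=k\mathbf 1_{\{|z|>R\}}$, we have $\sup_n\E\int_0^1F_t^n(|z|>R)\dd t\to0$ as $R\to\infty$. Hence $(X^n)$ is tight by~\cite[Theorem~VI.4.18]{JS}. The random measures $\mathrm dt\,\delta_{\theta^n_t}$ are tight because $\cH$ has compact sublevel sets. Let $(X,\mathrm dt\,m_t)$ be a joint limit in law.

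For $\phi\in C_b^\infty(\R^d)$, the function $\mathscr L^\theta\phi(x)$ is continuous on each set $\R^d\times\{\cH\le k\}$ and bounded by $C\sn(\theta)$. By \eqref{superlinear} and Tietze's theorem, for every $\delta>0$ it lies within $\delta\cH$ of a bounded continuous function. We may therefore pass to the limit in the martingale problem:
\[
\phi(X_t)-\int_0^{t\wedge1}\!\!\int\mathscr L^\theta\phi(X_s)\,m_s(\mathrm d\theta)\dd s
\]
is a martingale in the filtration generated by $(X,m)$. By~\cite[Theorem~II.2.42]{JS}, $X$ is a semimartingale whose characteristics are the barycentres of $m_t$. In particular, it is admissible and does not jump at time $1$.

The measures $\mathrm dt\,\PP((X_t^n,\theta_t^n)\in\cdot)$ converge weakly to $\mathrm dt\,\E[\delta_{X_t}\otimes m_t]$, and all have the same time marginal. Along such a sequence, the integral of a nonnegative Borel function that is lower semicontinuous for each fixed $t$ is lower semicontinuous~\cite{Ba}. Jensen's inequality completes the proof.
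\end{proof}

By a \emph{mixture} of admissible processes we mean the process obtained by choosing one of them with a coin tossed at time zero. Costs and marginals are affine under mixtures.

\begin{cor}\label{feedback}
In each of the three cases, an optimiser exists if the value is finite. For any two optimisers $X,X'$ there is one Borel feedback $\theta$ such that their characteristics are $\theta(t,X_t)$ and $\theta(t,X'_t)$.
\end{cor}
\begin{proof}
Existence follows from Lemma~\ref{compact}. The fair mixture of $X$ and $X'$ is optimal, so the last term in \eqref{gap} vanishes for it.
\end{proof}

\section{Regularity of the optimal characteristics}\label{s4}
This section proves the Sobolev bound, Proposition~\ref{energy}. The difficulty is that a random translation changes the initial law, which must be restored at a cost of order $\eps^2$. Subsection~\ref{s41} provides the tools for this, and Subsection~\ref{s42} combines them with Lemma~\ref{proj}.

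Here and in Section~\ref{s5}, the hypotheses of Theorem~\ref{degenerate} hold and $T<1$ is fixed. We write $\cJ$ for the functional being minimised, including the terminal cost in case (C). Constants $C$ may depend on $T$, on the optimiser and on the set $A$ introduced below, but not on the small parameters.

Let $\xi$ be an independent random vector with density $\gamma(w)$ proportional to $\exp(-\sqrt{1+|w|^2})$, and let $\gamma_\eps$ be the density of $\eps\xi$. This kernel is chosen because
\begin{equation}\label{kernel}
|D\gamma_\eps|\le\eps^{-1}\gamma_\eps,\qquad\gamma_\eps(y-x)\le e\,\gamma_\eps(y-x')\quad\text{if }|x-x'|\le\eps.
\end{equation}

\subsection{Moving the initial law}\label{s41}
Set $\chi(t):=1\wedge\frac{1-t}{1-T}$ in case (T), and $\chi:=1$ in case (C). If $Z$ is admissible and $a$ is $\cF_0$-measurable, then $Z+\chi a$ is admissible, with characteristics $(b+\chi'a,c,F)$. In case (T) it has the same terminal value as $Z$. We freely enlarge $\cF_0$ by independent random variables.

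\begin{lem}\label{shift}
There is $K>0$ with the following property. For every admissible $Z$ with $\cJ(Z)<\infty$, there is a random vector $p$ with $\E|p|^2\le4K\cJ(Z)$ such that
\[
\cJ(Z+\chi a)\le\cJ(Z)+\E[p\cdot a]+K\,\E|a|^2
\]
for all square integrable $\cF_0$-measurable $a$.
\end{lem}
\begin{proof}
For $a\in\R^d$, let $j(a)\ge0$ be the total cost along the path $Z+\chi a$, before taking the expectation. By semiconcavity, $j-K|\cdot|^2$ is a.s.\ finite and concave, with $K:=\Lambda+\Lambda\int_0^1(\chi^2+\chi'^2)\dd t$. Let $p$ be its supergradient of least norm at zero. Then $0\le j(a)\le j(0)+p\cdot a+K|a|^2$ for all $a$. Choosing $a=-p/(2K)$ gives $|p|^2\le4Kj(0)$.
\end{proof}

Call a compact set $A$ \emph{regular} if $\mu_0(A)>0$, the density of $\mu_0$ is bounded on $A$, and, for some ball $B_R$, the set $A$ lies in the interior $O$ of the convex hull of the support of $\mu:=\mu_0(\,\cdot\mid B_R)$. Boundaries of convex sets are Lebesgue null, so countably many regular sets cover $\mu_0$-almost all of $\R^d$.

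Fix a regular set $A$. Let $\mu^\eps$ be the law of $x+\eps\xi\mathbf 1_A(x)$ when $x\sim\mu$, and let $\mathcal W$ denote the quadratic Wasserstein distance.

\begin{lem}\label{wass}
For every $m$ there is $C$ such that $\mathcal W^2(\mu,\zeta)\le\mathcal W^2(\mu^\eps,\zeta)+C\eps^2$ for all $\eps\le1$ and all probability measures $\zeta$ with second moment at most $m$.
\end{lem}
\begin{proof}
Choose $\delta>0$ such that the closed $\delta$-neighbourhood $A'$ of $\operatorname{conv}A$ lies in $O$. Put $a:=\eps\xi\mathbf 1_{\{\eps|\xi|\le\delta\}}$, and let $\tilde\mu$ be the law of $x+a\mathbf 1_A(x)$. Then $\mathcal W^2(\mu^\eps,\tilde\mu)\le\delta^{-2}\eps^4\E|\xi|^4$. It therefore suffices to prove the claim with $\tilde\mu$ in place of $\mu^\eps$.

Let $\varphi$ be a convex Brenier potential from $\mu$ to $\zeta$. It is finite on $O$. For $x\in A'$ and $q\in\partial\varphi(x)$, monotonicity gives
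\[
\int(q\cdot(y-x))^+\mu(\mathrm dy)\le\int|D\varphi(y)|\,|y-x|\,\mu(\mathrm dy)\le2R\sqrt m.
\]
Since $A'$ is a compact subset of $O$, the left-hand side is at least $|q|/C$. Thus $\varphi$ is $L$-Lipschitz on $A'$, with $L$ independent of $\zeta$.

Use $(\varphi,\varphi^*)$ in the dual problem for $(\tilde\mu,\zeta)$. As $a$ is symmetric, $\tilde\mu$ has a larger second moment than $\mu$, and we obtain
\begin{align*}
\mathcal W^2(\mu,\zeta)-\mathcal W^2(\tilde\mu,\zeta)&\le2\int\varphi\dd(\tilde\mu-\mu)\\
&=\E\int_A\bigl[\varphi(x+a)+\varphi(x-a)-2\varphi(x)\bigr]\,\mu(\mathrm dx).
\end{align*}
The bracket is nonnegative. Its integral over any chord of $\operatorname{conv}A$ parallel to $a$ telescopes and is at most $2L|a|^2$. Since the density of $\mu$ is bounded on $A$, the right-hand side is at most $C\eps^2$.
\end{proof}

\subsection{The Sobolev bound}\label{s42}
Let $X$ be an optimiser with feedback $\theta$, and put $\rho_t:=\PP(X_t\in\cdot\mid X_0\in A)$. Define
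\[
u^\eps(t,y):=\int\gamma_\eps(y-x)\,\rho_t(\mathrm dx),\qquad
\theta^\eps(t,y):=\frac{\int\theta(t,x)\gamma_\eps(y-x)\,\rho_t(\mathrm dx)}{u^\eps(t,y)},
\]
and
\[
\cE(\eps):=\int_0^T\!\!\iint\sd\bigl(\theta(t,x),\theta^\eps(t,y)\bigr)^2\gamma_\eps(y-x)\dd y\,\rho_t(\mathrm dx)\dd t.
\]

\begin{prop}\label{energy}
For $\eps\le1$ we have $\cE(\eps)\le C\eps^2$ and
\begin{equation}\label{H1}
\int_0^T\!\!\int\bigl(|D\beta^\eps|^2+|Dc^\eps|^2\bigr)u^\eps\dd y\dd t\le C.
\end{equation}
\end{prop}
\begin{proof}
The process $X$ conditioned on $\{X_0\in B_R\}$ is optimal for its own initial law and, in case (T), its own terminal law. Otherwise a mixture would improve $X$. We may therefore assume that $X_0\sim\mu$.

Conditionally on $\{X_0\in A\}$, consider $Y:=X+\eps\chi\xi$. Since $\xi$ is centred and independent of $X$, Lemma~\ref{shift} shows that this raises the cost by at most $C\eps^2$. On $[0,T]$ the characteristics of $Y$ are $\theta(t,X_t)$, and their conditional expectation given $Y_t$ is $\theta^\eps(t,Y_t)$.

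Let $Z$ be the mixture of the projection $\widehat Y$, with weight $\mu(A)$, and of $X$ conditioned on $\{X_0\notin A\}$. Then $Z_0\sim\mu^\eps$, and in case (T) the laws of $Z_1$ and $X_1$ agree. By \eqref{gap},
\begin{equation}\label{upper}
\cJ(Z)\le\cJ(X)+C\eps^2-\tfrac\kappa2\,\mu(A)\,\cE(\eps).
\end{equation}

We now restore the initial law. Take $p$ from Lemma~\ref{shift} for $Z$, and let $\zeta$ be the law of
\[
U:=Z_0-\frac{1}{2K}\,\E[p\mid Z_0].
\]
By \eqref{upper}, the second moment of $\zeta$ is bounded uniformly in $\eps$. Using $U$ and independent randomness, construct $Z_0'\sim\mu$ optimally coupled with $U$. Then $Z+\chi(Z_0'-Z_0)$ is a competitor for $X$. Lemma~\ref{shift}, completion of the square and Lemma~\ref{wass} give
\begin{align*}
\cJ(X)&\le\cJ(Z)+K\bigl(\E|Z_0'-U|^2-\E|Z_0-U|^2\bigr)\\
&\le\cJ(Z)+K\bigl(\mathcal W^2(\mu,\zeta)-\mathcal W^2(\mu^\eps,\zeta)\bigr)\le\cJ(Z)+C\eps^2.
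\end{align*}
Together with \eqref{upper}, this proves $\cE(\eps)\le C\eps^2$. Finally,
\[
u^\eps Dc^\eps(t,y)=\int\bigl(c(t,x)-c^\eps(t,y)\bigr)\otimes D\gamma_\eps(y-x)\,\rho_t(\mathrm dx),
\]
and likewise for $\beta^\eps$. By \eqref{kernel} and the Cauchy--Schwarz inequality, the left-hand side of \eqref{H1} is at most $\eps^{-2}\cE(\eps)$.
\end{proof}

\section{Pathwise uniqueness}\label{s5}
When two solutions are at distance $r$, It\^o's formula weights the difference of their drifts by $r^{-1}$ and the squared difference of their volatilities by $r^{-2}$. Proposition~\ref{energy} makes the first contribution vanish as $r\to0$, but only bounds the second. Subsection~\ref{s51} supplies the missing compactness, and Subsection~\ref{s52} compares two optimisers.

\subsection{Fisher information in the elliptic directions}\label{s51}
We keep the notation of Subsection~\ref{s42} and write $D_E:=\Pi D$.

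\begin{lem}\label{fisher}
The measure $\rho_t$ has a density $\rho(t,\cdot)$ for every $t\le T$, and
\[
\sup_{\eps\le1}\int_0^T\!\!\int\frac{|D_Eu^\eps|^2}{u^\eps}\dd y\dd t<\infty.
\]
\end{lem}
\begin{proof}
Write $u=u^\eps$. For $\delta\in(0,1]$ set
\[
\phi:=\log(1+u/\delta),\qquad\Phi(u):=(u+\delta)\phi-u,\qquad G(u):=u-\delta\phi.
\]
Then $\Phi'(u)=\phi$ and $u\log(u/\delta)-u\le\Phi(u)\le u\phi$. The function $G$ is convex, $0\le G(u)\le u$, and $uD\phi=D[G(u)]$.

For fixed $\eps$ and $\delta$, the function $\phi$ and its spatial derivatives are bounded. By It\^o's formula, $u$ is absolutely continuous in time and $\partial_tu$ is integrable on $[0,T]\times\R^d$. Since $\mathscr L^\theta$ is affine in $\theta$ and commutes with translations,
\[
\frac{\mathrm d}{\mathrm dt}\int\Phi(u)\dd y=\int u\,\mathscr L^{\theta^\eps(t,y)}\phi\dd y\qquad\text{for a.e. }t.
\]
We estimate the three terms of \eqref{gen}. The integrations by parts are valid because $G(u)\beta^\eps$ and $uc^\eps$ belong to $W^{1,1}(\R^d)$ for a.e.\ $t$, by \eqref{kernel}.

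The drift term equals $-\int G(u)\operatorname{div}\beta^\eps\dd y\le C\int u|D\beta^\eps|\dd y$.

Since $\operatorname{div}c^\eps\in E$, the diffusion term satisfies
\begin{align*}
-\frac12\int\frac{Du\cdot c^\eps Du}{u+\delta}\dd y&-\frac12\int\frac{u\operatorname{div}c^\eps\cdot Du}{u+\delta}\dd y\\
&\le-\frac\lambda4\int\frac{|D_Eu|^2}{u+\delta}\dd y+C\int u|Dc^\eps|^2\dd y.
\end{align*}

For the jump term, fix $z$. We have $\int u\,h(z)\cdot D\phi\dd y=0$. By convexity of $G$,
\begin{align*}
\int u\,\bigl(e^{\phi(y+z)-\phi(y)}-1\bigr)\dd y&=\int G'(u(y))\bigl(u(y+z)-u(y)\bigr)\dd y\\
&\le\int\bigl[G(u(y+z))-G(u(y))\bigr]\dd y=0.
\end{align*}
By \eqref{young}, the jump term is therefore at most $\int u\Ent(F^\eps)\dd y$. Its time integral is bounded, by Jensen's inequality and $J(X)<\infty$.

Let $M$ bound the density of $\rho_0$. Using \eqref{H1}, we obtain for all $t\le T$
\begin{equation}\label{entropy}
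\int\Phi(u(t,y))\dd y+\frac\lambda4\int_0^t\!\!\int\frac{|D_Eu|^2}{u+\delta}\dd y\dd s\le\log(1+M/\delta)+C,
\end{equation}
with $C$ independent of $\eps$ and $\delta$. For $\delta=1$, this shows that the functions $u^\eps(t,\cdot)$ are uniformly integrable. Hence $\rho_t$ has a density.

To let $\delta\to0$ we need a logarithmic moment. Apply \eqref{young} with $s=\alpha\log(1+|z-h(z)|)$. By the moment condition on $\nu$,
\[
\E\int_0^1\!\!\int\log(1+|z-h(z)|)\,F_t(\mathrm dz)\dd t<\infty.
\]
The canonical decomposition of $X$ and the subadditivity of $\log(1+|\cdot|)$ then give $\int\log(1+|x|)\,\rho_T(\mathrm dx)<\infty$. Comparison with the probability density proportional to $(1+|y|)^{-d-1}$ yields $\int u\log u\,(T,y)\dd y\ge-C$.

Thus $\int\Phi(u(T,y))\dd y\ge\log(1/\delta)-C$. The terms $\log(1/\delta)$ cancel in \eqref{entropy}, and monotone convergence finishes the proof.
\end{proof}

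\begin{lem}\label{strong}
Let $v\in\R^d$, $m:=(1+v\cdot cv)\rho$ and $m^\eps:=m*\gamma_\eps=(1+v\cdot c^\eps v)u^\eps$. Then $D_E\sqrt{m^\eps}\to D_E\sqrt m$ in $L^2([0,T]\times\R^d)$. The limit vanishes a.e.\ on $\{\rho=0\}$.
\end{lem}
\begin{proof}
By \eqref{H1}, Lemma~\ref{fisher} and the boundedness of $c$, the gradients are bounded in $L^2$. Since $\sqrt{m^\eps}\to\sqrt m$ in $L^2$, they converge weakly to $D_E\sqrt m$. Moreover,
\[
|D_E\sqrt{m^\eps}|^2=\frac{|(\sqrt m\,D_E\sqrt m)*\gamma_\eps|^2}{m*\gamma_\eps}\le|D_E\sqrt m|^2*\gamma_\eps.
\]
So the norms converge, and the convergence is strong. Finally, a weak directional derivative vanishes a.e.\ on the zero set of the function.
\end{proof}

\subsection{Comparison of two optimisers}\label{s52}
\begin{prop}\label{pathwise}
Let $X$ and $X'$ be optimisers which solve \eqref{SDE} with the same feedback, the same noise and $X_0=X_0'$. Then they are indistinguishable.
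\end{prop}
\begin{proof}
Neither process jumps at time $1$. It therefore suffices to prove equality on $[0,T]$ conditionally on $\{X_0\in A\}$, where $A$ is regular. We work under this conditional probability and write $\mathsf Q[\,\cdot\,]:=\E\int_0^T\cdot\dd t$.

Apply Proposition~\ref{energy} and Lemma~\ref{strong} to the fair mixture of $X$ and $X'$. Thus the laws of $X_t$ and $X'_t$ are both at most $2\rho_t$. Write $\theta=\theta(t,X_t)$, $\theta'=\theta(t,X'_t)$ and $\Delta=X_t-X'_t$. Fix $k\ge1$. For $r\le1/2$ put $\eps:=r/k$ and
\[
S_r:=\{\Delta\ne0,\ |\Pi\Delta|\le r,\ |\Delta-\Pi\Delta|\le\eps\}.
\]
Note that $\mathbf 1_{S_r}\to0$ pointwise as $r\to0$.

\smallskip\noindent\textit{Step 1: the full triplet.} On $S_r$ we have $|\Delta|\le2r$. Compare both $\theta$ and $\theta'$ with $\theta^{2r}(t,X_t+2r\xi)$. By \eqref{kernel},
\begin{equation}\label{step1}
\mathsf Q\bigl[\mathbf 1_{S_r}\,\sd(\theta,\theta')^2\bigr]\le C\cE(2r)\le Cr^2.
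\end{equation}

\smallskip\noindent\textit{Step 2: the diffusion matrix.} We claim that
\begin{equation}\label{step2}
\limsup_{r\to0}\,r^{-2}\,\mathsf Q\bigl[\mathbf 1_{S_r}|c-c'|^2\bigr]\le Ck^{-2},
\end{equation}
with $C$ independent of $k$. We may assume $E\ne\{0\}$. Put
\[
Y:=X_t+\eps\xi,\qquad Y':=Y-\Pi\Delta=X'_t+(\Delta-\Pi\Delta)+\eps\xi.
\]
By \eqref{kernel}, the laws of $(X_t,Y)$ and of $(X'_t,Y')$, restricted to $S_r$, are both at most $2e\,\rho_t(\mathrm dx)\gamma_\eps(y-x)\dd y$. Hence
\[
\mathsf Q\bigl[\mathbf 1_{S_r}\bigl(|c-c^\eps(t,Y)|^2+|c'-c^\eps(t,Y')|^2\bigr)\bigr]\le4e\,\cE(\eps)\le Cr^2k^{-2}.
\]
For $v\in\R^d$, set $q:=(1+v\cdot c^\eps v)^{1/2}=\sqrt{m^\eps}/\sqrt{u^\eps}$. This function is bounded uniformly in $\eps$. By polarisation, \eqref{step2} follows once we show that
\begin{equation}\label{remains}
r^{-2}\,\mathsf Q\bigl[\mathbf 1_{S_r}|q(t,Y)-q(t,Y')|^2\bigr]\to0.
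\end{equation}

Let $\mathcal A_r\psi(y)$ be the average of $\psi(y+sa)$ over $s\in(0,1)$ and $a\in E\cap B_{2r}$. These operators are contractions of $L^2$ which converge strongly to the identity. If $\psi\in C^1$ and $y-y'\in E\cap B_r$, then
\[
|\psi(y)-\psi(y')|\le Cr\bigl(\mathcal A_r|D_E\psi|(y)+\mathcal A_r|D_E\psi|(y')\bigr).
\]
To see this, join $y$ and $y'$ by segments to a point of $y+(E\cap B_r)$ and average over that point. Apply this inequality to both differences on the right of
\[
(q(y)-q(y'))\sqrt{u^\eps(y)}=\sqrt{m^\eps(y)}-\sqrt{m^\eps(y')}-q(y')\bigl(\sqrt{u^\eps(y)}-\sqrt{u^\eps(y')}\bigr).
\]
By symmetry we may take $u^\eps(y)\ge u^\eps(y')$, and we obtain
\begin{equation}\label{lusin}
|q(y)-q(y')|^2\le Cr^2\Bigl(\frac{H_r^2}{u^\eps}(y)+\frac{H_r^2}{u^\eps}(y')\Bigr),
\end{equation}
where $H_r:=\mathcal A_r\bigl(|D_E\sqrt{m^\eps}|+|D_E\sqrt{u^\eps}|\bigr)$. By Lemma~\ref{strong}, used also with $v=0$, the functions $H_r$ converge in $L^2([0,T]\times\R^d)$ to a function $H$ vanishing a.e.\ on $\{\rho=0\}$.

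Let $\omega_ru^\eps\dd y\dd t$ be the sum of the images of $\mathbf 1_{S_r}\mathsf Q$ under $(t,Y)$ and $(t,Y')$. Then $0\le\omega_r\le4e$ and $\iint\omega_ru^\eps=2\mathsf Q[\mathbf 1_{S_r}]\to0$. Since $u^\eps\to\rho$ in $L^1$, also $\iint\omega_r\rho\to0$. The finite measure $H^2\dd y\dd t$ is absolutely continuous with respect to $\rho\dd y\dd t$. It follows that $\iint\omega_rH^2\to0$, and hence $\iint\omega_rH_r^2\to0$. By \eqref{lusin}, this proves \eqref{remains}.

\smallskip\noindent\textit{Step 3: It\^o's formula.} Choose a smooth $\psi:\R^d\to[0,1]$ with $\psi(0)=0$ and $\psi=1$ outside the unit ball. Set
\[
\Psi(w):=\psi\bigl(r^{-1}\Pi w+\eps^{-1}(w-\Pi w)\bigr).
\]
The process $X-X'$ has jumps $\varsigma z$ at rate $|f-f'|(z)\,\nu(\mathrm dz)$, where $\varsigma:=\operatorname{sgn}(f-f')(z)$. Hence $\E\Psi(X_t-X'_t)=\E\int_0^t\mathscr G_s\dd s$, where
\begin{align*}
\mathscr G={}&(b-b')\cdot D\Psi(\Delta)+\tfrac12(\sqrt c-\sqrt{c'})^2:D^2\Psi(\Delta)\\
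&+\int\bigl[\Psi(\Delta+\varsigma z)-\Psi(\Delta)-\varsigma h(z)\cdot D\Psi(\Delta)\bigr]\,|f-f'|\dd\nu.
\end{align*}
If $\Delta=0$, then $\theta=\theta'$ and $\mathscr G=0$. At all other points outside $S_r$, the function $\Psi$ equals its maximum near $\Delta$, so $\mathscr G\le0$.

On $S_r$, the bracket in the integral is at most $C\eps^{-1}(1\wedge|z|)$. By Assumption~\ref{rank}, the matrix $\sqrt c-\sqrt{c'}$ has range in $E$ and norm at most $C|c-c'|$. Thus only second derivatives along $E$ occur, and these are $O(r^{-2})$. Using \eqref{CS} for the jumps and for $b-b'$, we get
\[
\mathscr G\le C\,\mathbf 1_{S_r}\Bigl(\eps^{-1}\sd(\theta,\theta')\bigl(\sn(\theta)+\sn(\theta')\bigr)^{1/2}+r^{-2}|c-c'|^2\Bigr).
\]
By \eqref{step1}, the integral of the first term is at most
\[
Ck\,\mathsf Q\bigl[\mathbf 1_{S_r}(\sn(\theta)+\sn(\theta'))\bigr]^{1/2},
\]
which tends to zero by dominated convergence. Letting $r\to0$ and using \eqref{step2}, we find $\PP(X_t\ne X'_t)\le Ck^{-2}$ for $t\le T$. Now let $k\to\infty$.
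\end{proof}

\subsection{Proof of Theorem~\ref{degenerate}}
Existence is contained in Corollary~\ref{feedback}. Assertion (3) follows from Lemma~\ref{fisher}, since regular sets exhaust $\mu_0$.

Two optimisers solve \eqref{SDE} with a common feedback. The Yamada--Watanabe construction~\cite{Ku} realises them on one filtered space as solutions with the same initial value and noise, conditionally independent given these data. They remain optimisers, so they coincide by Proposition~\ref{pathwise}. This proves uniqueness in law.

Applied to two copies of one optimiser, the same argument shows that $X$ is a measurable function of $(X_0,W,N)$. It is adapted to their filtration, because the increments of the noise after time $t$ are independent of $\cF_t$. Any solution of \eqref{SDE} with the same marginals has the same cost, so Proposition~\ref{pathwise} applies to it. This proves (2).

It remains to prove the strong Markov property. Let $\tau\le1$ be a stopping time. Let $I$ consist of $\tau$, $X_0$ and the noise up to time $\tau$, and let $\Sigma$ denote the increments of the noise after $\tau$. Then $\Sigma$ is independent of $\cF_\tau$, and
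\[
Y:=X_{(\tau+\cdot)\wedge1}=\Gamma(I,\Sigma)
\]
for a measurable map $\Gamma$. As above, $Y_s$ depends a.s.\ only on $I$ and on $\Sigma$ up to time $s$.

Add to $\cF_0$ an independent uniform variable $U$. Use it to draw $I'=\Xi(\tau,X_\tau,U)$ from the conditional law of $I$ given $(\tau,X_\tau)$, and set $Y':=\Gamma(I',\Sigma)$. Then $(\tau,X_\tau,\Sigma,Y')$ has the same law as $(\tau,X_\tau,\Sigma,Y)$.

Let $X'$ follow $X$ before $\tau$ and $Y'$ afterwards. This process is adapted. By the equality in law, it solves \eqref{SDE} with the given noise and has the same one-dimensional marginals as $X$. Thus $X'=X$ by (2), that is,
\[
Y=\Gamma\bigl(\Xi(\tau,X_\tau,U),\Sigma\bigr)\quad\text{a.s.}
\]
The pair $(U,\Sigma)$ is independent of the original $\sigma$-field $\cF_\tau$. Hence the conditional law of $Y$ given $\cF_\tau$ depends only on $(\tau,X_\tau)$.\qed

\section{Arbitrary initial laws}\label{s6}
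In this section $E=\R^d$. Subsection~\ref{s61} transfers two classical estimates for continuous martingales to admissible processes, by conditioning on the jumps. Subsection~\ref{s62} then deduces Theorem~\ref{elliptic} from Theorem~\ref{degenerate}, whose proof applies on any compact time interval.

\subsection{Two consequences of ellipticity}\label{s61}
Let $M=\int_0^\cdot\sigma_t\dd W_t$, where $\sigma$ is progressively measurable and $\lambda I\le\sigma\sigma^\top\le\lambda^{-1}I$. We use the following facts about Borel sets $\Gamma\subseteq\R_+\times\R^d$.
\begin{itemize}
\item[(K1)] If $\Gamma$ is Lebesgue null, then $\int\mathbf 1_\Gamma(t,M_t)\dd t=0$ a.s. This follows from Krylov's estimate~\cite[Chapter~2]{Kr80}.
\item[(K2)] For every $\delta>0$ there is $p=p(d,\lambda,\delta)>0$ such that $\E\int\mathbf 1_\Gamma(t,M_t)\dd t\ge pr^2$ whenever $\Gamma\subseteq(r^2,2r^2)\times B_r$ and $|\Gamma|\ge\delta r^{d+2}$. This is the occupation time form of the Krylov--Safonov estimate~\cite{KS}; see~\cite{Kr23} for It\^o processes.
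\end{itemize}
By conditioning, both facts extend to random sets that are known at time zero. Write $Q_r(x):=(r^2,2r^2)\times B_{r/2}(x)$.

\begin{lem}\label{KSlemma}
Let $X$ be admissible with $J(X)<\infty$.
\begin{itemize}
\item[(1)] The law of $X_t$ is absolutely continuous for a.e.\ $t$.
\item[(2)] Let $\psi(\omega,t,y)\in[0,1]$ be $\cF_0\otimes\mathcal B(\R^{1+d})$-measurable. If $r^{-2}\int_{r^2}^{2r^2}\psi(t,X_t)\dd t\to0$ in probability as $r\to0$, then the average of $\psi$ over $Q_r(X_0)$ also tends to zero in probability.
\end{itemize}
\end{lem}
\begin{proof}
Represent $X$ by a noise $(W,N)$ and fix $s\in[0,1)$. Let $\tau'$ be the first time at which $\int_s^t\cH(\theta_u)\dd u$ reaches one, or $\tau'=1$ if there is none. Put $\tilde f_t(z):=f_t(z)$ if $t\le\tau'$ and $f_t(z)\in[\frac12,2]$, and $\tilde f_t(z):=1$ otherwise. For $t\le\tau'$,
\[
\int|f_t-\tilde f_t|\dd\nu+\int(\tilde f_t-1)^2\dd\nu\le C\Ent(F_t).
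\]
Let $\tau$ be the minimum of $\tau'$ and the first time after $s$ at which $N$ has a point between the graphs of $f$ and $\tilde f$. Such points belong to an a.s.\ finite set not depending on $s$. In particular $\tau>s$, and the intervals $(s,\tau)$ with rational $s$ cover all but finitely many times in $(0,1)$.

Let $\pi$ count the pairs $(t,z)$, $t>s$, for which $N$ has a point $(t,z,a)$ with $a\le\tilde f_t(z)$. The martingale
\[
-\int_s^{\cdot\wedge\tau'}c_t^{-1/2}\beta_t\cdot\mathrm dW_t+\int_s^{\cdot\wedge\tau'}\!\!\int\bigl(\tilde f_t(z)^{-1}-1\bigr)\bigl(\pi(\mathrm dt,\mathrm dz)-\tilde f_t(z)\,\nu(\mathrm dz)\dd t\bigr)
\]
has bounded predictable quadratic variation and jumps in $[-\frac12,1]$. Its stochastic exponential defines a probability $\PP'$ equivalent to $\PP$. By Girsanov's theorem,
\[
X_t=X_s+\int_s^t\sqrt{c_u}\dd W'_u+L_t\qquad\text{for }s\le t<\tau.
\]
Here, under $\PP'$, the process $W'$ is a Brownian motion and $L$ is the L\'evy process with triplet $(0,0,\nu)$ and jump measure $\pi$. A Brownian motion and a Poisson measure in the same filtration have independent future increments. So $W'$ remains a Brownian motion when the whole path of $L$ is revealed at time $s$.

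Translation by $X_s+L_t$ on each time slice preserves space-time Lebesgue measure. By (K1), the process $(t,X_t)$ therefore spends no time in a given null set during $(s,\tau)$. The covering property proves (1).

For (2), take $s=0$ and fix $\delta>0$. Let $D_r\in\cF_0$ be the event that $\{\psi>\delta\}\cap Q_r(X_0)$ has measure at least $\delta r^{d+2}$. Since $L$ has no Gaussian part, $\sup_{t\le2r^2}|L_t|\le r/2$ with probability tending to one. Also $\PP'(\tau>2r^2)\to1$. Applying (K2) to the translated set gives
\[
\E^{\PP'}\Bigl[r^{-2}\int_{r^2}^{2r^2}\psi(t,X_t)\dd t\Bigr]\ge\delta p\,\PP'(D_r)-o(1).
\]
The left-hand side tends to zero, because $\PP'$ is equivalent to $\PP$. Hence $\PP(D_r)\to0$ for every $\delta$, which proves (2).
\end{proof}

\subsection{Proof of Theorem~\ref{elliptic}}\label{s62}
Existence follows from Corollary~\ref{feedback}.

\smallskip\noindent\textit{Cases {\rm(T)} and {\rm(C)}.} Let $X$ be an optimiser. Its restriction to $[s,1]$ is optimal for its own initial law, since a better process could be concatenated with $X$ at time $s$. By Lemma~\ref{KSlemma}(1) and Theorem~\ref{degenerate}, this restriction is strong Markov in the filtration $(\cF_t)_{t\ge s}$ for a.e.\ $s$. Call such times good. We claim that
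\begin{equation}\label{germ}
X\text{ is conditionally independent of }\cF_0\text{ given }X_0.
\end{equation}

Let $D\in\cF_0$ and $\Upsilon:=\PP(D\mid X)$. Choose a Borel function $\phi$ with values in $[0,1]$ such that $\phi(s,X_0,X_s)=\PP(D\mid X_0,X_s)$ for a.e.\ $s$. The Markov property at good times and martingale convergence give
\[
\phi(s,X_0,X_s)=\PP\bigl(D\mid X_0,(X_t)_{t\ge s}\bigr)\longrightarrow\Upsilon\quad\text{in }L^1,
\]
as $s\to0$ outside a null set. By right-continuity of the filtration, $\Upsilon$ is $\cF_0$-measurable.

Lemma~\ref{KSlemma}(2) now applies to $\psi(t,y):=|\phi(t,X_0,y)-\Upsilon|$. It shows that the averages of $\phi(\cdot,X_0,\cdot)$ over $Q_r(X_0)$ converge to $\Upsilon$ in probability. These averages are functions of $X_0$. Hence so is $\Upsilon$, and \eqref{germ} follows.

Apply \eqref{germ} to the fair mixture of two optimisers. The coin is $\cF_0$-measurable and independent of $X_0$, so it is independent of $X$. Thus the two laws agree.

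For the strong Markov property, let $\tau$ be a stopping time and choose good times $s_n\downarrow0$. On $\{\tau\ge s_n\}$, use the property at $\tau\vee s_n$. On $\{\tau=0\}$, use \eqref{germ}. These events are determined by $\tau$, so the resulting kernels can be patched together.

\smallskip\noindent\textit{Case {\rm(B)}.} Fix $T<1$, and let $w(x)$ be the value of the control problem on $[T,1]$ started at $x$. The function $w$ is bounded. We show that it is semiconcave by absorbing a translation into a change of measure, as in Krylov's method of quasiderivatives~\cite{Kr04}.

Let $X$ be admissible on $[T,1]$, with finite cost and $X_T=x$, and let $X^c$ be its continuous martingale part. For $|a|\le1$, let $R^a$ be the terminal value of the stochastic exponential of $(1-T)^{-1}\int_T^\cdot c_t^{-1}a\cdot\mathrm dX^c_t$. Under $R^a\cdot\PP$, the process $X_t+\frac{1-t}{1-T}a$ starts at $x+a$, has characteristics $\theta_t$ and ends at $X_1$. Hence $w(x+a)\le\E[R^aj(a)]$, where
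\[
j(a):=\int_T^1\ell\Bigl(t,X_t+\frac{1-t}{1-T}\,a,\theta_t\Bigr)\dd t+g(X_1).
\]
The function $j$ is bounded and semiconcave, hence Lipschitz, with deterministic constants. By ellipticity, $\E|R^a-1|\le C|a|$ and $\E|R^a+R^{-a}-2|\le C|a|^2$. Therefore each term on the right of
\begin{align*}
R^aj(a)+R^{-a}j(-a)-2j(0)={}&(R^a+R^{-a}-2)j(0)+\bigl[j(a)+j(-a)-2j(0)\bigr]\\
&+\sum_\pm(R^{\pm a}-1)\bigl(j(\pm a)-j(0)\bigr)
\end{align*}
has expectation at most $C|a|^2$. Taking the infimum over $X$ gives $w(x+a)+w(x-a)-2w(x)\le C|a|^2$. Since $w$ is bounded, it is semiconcave.

By conditioning and measurable selection, the value on $[T,1]$ with initial law $m$ is $\int w\dd m$; see~\cite[Lemma~5.4]{LN}. So the restriction of any optimiser to $[0,T]$ is optimal for the terminal cost $w$, and case (C) applies to it. Let $T\uparrow1$. Since admissible processes do not jump at time $1$, uniqueness and the strong Markov property hold on $[0,1]$.\qed

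\section{Applications and sharpness}\label{s7}
We first treat constrained drifts and calibration (Subsection~\ref{s71}). We then consider a Schr\"odinger--Bass problem with jumps, in which optimality enforces the rank condition (Subsection~\ref{s72}). Finally, we show that this condition cannot be omitted in general (Subsection~\ref{s73}).

\subsection{Martingale optimal transport with jumps}\label{s71}
The results of this subsection require no freedom in the drift. As an example, let $\int|z|^2\dd\nu<\infty$, let $k\ge1$, and let $\Theta$ be defined by
\[
\lambda I\le c\le\lambda^{-1}I,\qquad F\le k\nu,\qquad\Ent(F)\le k,\qquad b+\int(z-h(z))\,F(\mathrm dz)=0.
\]
This is a martingale constraint of the type considered in~\cite[Section~6.3]{HL}. Take $\ell=|c-\bar c(t,x)|^2+\Ent(F)$, where $\bar c$ is Borel and bounded together with two spatial derivatives. This cost is bounded. It satisfies Assumption~\ref{cost}, by the inequality in Remark~\ref{bbeta} with $z$ in place of $h(z)$.

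Fix $\mu_0$ and let $\mathcal R:=\{\mu_1\mid V(\mu_0,\mu_1)<\infty\}$. We equip $\mathcal R$ with the topology of weak convergence together with convergence of $V(\mu_0,\cdot)$. It is a Polish space, since $V(\mu_0,\cdot)$ is lower semicontinuous by Lemma~\ref{compact} and so has a $G_\delta$ graph.

\begin{thm}\label{generic}
Let Assumptions~\ref{rank} and~\ref{cost} hold. Suppose that $E=\R^d$ or that $\mu_0$ is absolutely continuous.
\begin{itemize}
\item[(1)] Suppose that $V(\mu_0,\mu_1)+\int g\dd\mu_1=V^g(\mu_0)<\infty$ for some $g$ as in {\rm(C)}, or as in {\rm(B)} when $E=\R^d$. Then the optimal law in \eqref{SOT} is unique and strong Markov.
\item[(2)] The terminal laws covered by {\rm(1)} are dense in $\mathcal R$.
\item[(3)] The terminal laws with a unique optimal law form a dense $G_\delta$ subset of $\mathcal R$.
\end{itemize}
\end{thm}
In particular, for elliptic $\Theta$ and bounded $\ell$, uniqueness holds whenever the dual problem of~\cite{HL} has a maximiser.

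\begin{proof}
Under the hypothesis of (1), every optimiser of \eqref{SOT} is an optimiser of \eqref{CP}. So Theorem~\ref{elliptic} or~\ref{degenerate} applies.

For (2), let $\mu_1\in\mathcal R$. Choose a measure-determining sequence $\phi_i\in C_c^\infty(\R^d)$ with $\|\phi_i\|_{C^2}\le1$, and put $e_i(X):=\E\phi_i(X_1)-\int\phi_i\dd\mu_1$. By Lemma~\ref{compact}, the functional
\[
J(X)+n\sum_i2^{-i}e_i(X)^2
\]
has a minimiser $X^n$ among admissible processes with initial law $\mu_0$. Differentiating along mixtures shows that $X^n$ solves \eqref{CP} for $g_n:=2n\sum_i2^{-i}e_i(X^n)\phi_i\in C_b^2(\R^d)$. So (1) applies to the law $\mu_1^n$ of $X^n_1$.

The minimum of the penalised functional is at most $V(\mu_0,\mu_1)$. Thus $e_i(X^n)\to0$ for each $i$, and $V(\mu_0,\mu_1^n)\le V(\mu_0,\mu_1)$. By Lemma~\ref{compact}, $\mu_1^n\to\mu_1$ in $\mathcal R$.

For (3), metrise weak convergence of path laws. Along a convergent sequence in $\mathcal R$, optimal laws have optimal limit points, again by Lemma~\ref{compact}. Hence the terminal laws whose set of optimal laws has diameter less than $1/n$ form an open set. Intersect these sets and use (2).
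\end{proof}

The next result is a counterpart, with controlled jumps and one maturity, of the uniqueness theorem in~\cite{CCLR}. The initial law may be a Dirac mass.

\begin{cor}
Let Assumptions~\ref{rank} and~\ref{cost} hold with $E=\R^d$, and let $\ell$ be bounded as in {\rm(B)}. Let $g_1,\dots,g_n\in C_b(\R^d)$. Let $\mathcal K$ be the set of price vectors $(\E g_i(X_1))_{i\le n}$ of admissible processes with finite cost and $X_0\sim\mu_0$. For every $\pi$ in the relative interior of $\mathcal K$, exactly one law minimises $J$ among these processes with price vector $\pi$. This law is strong Markov.
\end{cor}
\begin{proof}
A minimiser exists by Lemma~\ref{compact}. The minimal cost is a finite convex function on the convex set $\mathcal K$, so it has a subgradient $a$ at $\pi$. Every minimiser then solves \eqref{CP} with $g=-\sum_ia_ig_i$. Apply case (B) of Theorem~\ref{elliptic}.
\end{proof}

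\subsection{A Schr\"odinger--Bass problem with jumps}\label{s72}
We add an entropic jump term to the cost of~\cite{HLMPT} and impose an upper bound on the volatility. For $k\ge1$ and $\varpi>0$, let
\[
\Theta=\R^d\times\{0\le c\le kI\}\times\mathcal L,\qquad\ell=\tfrac12|\beta|^2+\tfrac\varpi2|\sqrt c-I|^2+\Ent(F).
\]
If $\nu$ is finite, straight line motion shows that the value is finite for all marginals with finite second moments.

\begin{prop}
For these data and any marginals with finite value, the optimal law in \eqref{SOT} is unique and strong Markov. If $\mu_0$ is absolutely continuous, all conclusions of Theorem~\ref{degenerate} hold.
\end{prop}
\begin{proof}
The function $s\mapsto(\sqrt s-1)^2$ is uniformly convex on $[0,k]$, and traces of convex functions of a symmetric matrix are convex. So Assumption~\ref{cost} holds, and we are in case (T). The proofs above use Assumption~\ref{rank} only for the characteristics of optimisers at times $t\le T<1$. It therefore suffices to bound these from below.

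Let $X$ be an optimiser on $[0,1]$; the argument on $[s,1]$ is the same. For $\lambda<1$ put $a_t:=(\lambda I-c_t)^+\mathbf 1_{\{t\le T\}}$. Let $M:=\int_0^\cdot\sqrt{a_t}\dd W'_t$, with an independent Brownian motion $W'$. Then $X+\chi M$ is admissible and has the same endpoints as $X$.

Since $M$ is centred conditionally on the original process and its characteristics,
\[
J(X+\chi M)-J(X)\le\frac12\Bigl(\frac1{1-T}-\varpi(\lambda^{-1/2}-1)\Bigr)\E\int_0^T\operatorname{tr}a_t\dd t.
\]
For small $\lambda$ the coefficient is negative. Optimality then forces $a=0$, that is, $c_t\ge\lambda I$ on $[0,T]$.
\end{proof}

\subsection{Failure of uniqueness when the rank varies}\label{s73}
\begin{prop}\label{counter}
Let $d=2$, $\nu=0$ and
\[
\Theta=\R^2\times\{\operatorname{diag}(c_1,c_2)\mid0\le c_1,c_2\le1\}\times\{0\},
\]
and let $\mu_0$ be the standard Gaussian law. There are a cost satisfying Assumption~\ref{cost} and the conditions of case {\rm(T)}, and a law $\mu_1$, for which \eqref{SOT} has two distinct optimal laws. They have the same one-dimensional marginals, and neither is Markov.
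\end{prop}
\begin{proof}
For $i=1,2$, put $a_i(t,x):=\tanh|x_i|$ if $t<\frac12$, and $a_i(t,x):=\tanh|x|$ if $t\ge\frac12$. Let
\[
\ell:=2+|b|^2+\sum_{i=1}^2\bigl(c_i-a_i(t,x)\bigr)^2.
\]
Each $a_i$ is semiconvex in $x$, and $a_i^2$ has bounded second derivatives. As $0\le c_i\le1$, the cost has all the required properties, with $\kappa=1$. Any process with $b=0$ and $c_i=a_i(t,X_t)$ has the least possible cost, so it is optimal for its own marginals.

On $[0,\frac12]$, let the coordinates be independent time-changed Brownian motions with these variances, absorbed at zero. For a coordinate started at $x\in(0,1)$, the expected exit time from $(0,1)$ is
\[
\int_0^1\frac{2(x\wedge y)(1-x\vee y)}{\tanh y}\dd y.
\]
This tends to zero as $x\to0$, and the exit is at zero with probability $1-x$. Consequently the events
\[
D_\pm:=\{X_{1/2}=0,\ \pm X_0^1>0\}
\]
have positive probability. By symmetry, their probabilities are equal.

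On $[\frac12,1]$, the generator is $\frac12\tanh|x|$ times the Laplacian. From any starting point, a solution is given by a planar Brownian motion $W$, time-changed by the inverse of $\int_0^\cdot\mathrm ds/\tanh|W_s|$. This clock is finite even when $W_0=0$, because then $\E|W_s|^{-1}=Cs^{-1/2}$. From the origin there is also the constant solution.

Define one process by using the constant solution on $D_-$ and the time-changed Brownian motion everywhere else. Define a second by exchanging $D_-$ and $D_+$. The two processes have the same marginals at all times, so both are optimal for their common terminal law. Their laws differ. Given $X_{1/2}=0$, the future of either process determines the sign of $X_0^1$, so neither is Markov.
\end{proof}

\end{document}
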